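# EUCLIDEAN MODELS OF SEMI-INFINITE PROGRAMMING PROBLEMS ON SYMMETRIC HADAMARD MANIFOLDS: A RANK DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a nonsmooth semi-infinite programming problem on a Hadamard manifold (abbreviated as (NSIP)) can be rewritten as a Euclidean problem, possibly in more variables. A *Euclidean model* is a program with lower semicontinuous quasiconvex data on a σ-compact convex subset of $\mathbb R^N$ that is solvable for exactly the same bounds on the objective and the constraints. For a symmetric Hadamard manifold of dimension $n$, we prove that all problems with lower semicontinuous geodesic quasiconvex data have models if and only if the manifold is flat or has rank one. In these cases, and on all Damek–Ricci spaces, $n(n+3)/2$ variables suffice, and one fixed map carries the Euclidean solution set onto the original one. On every other symmetric Hadamard manifold, including the positive definite matrices of order at least two, the infinite system of all ball constraints has no model in any dimension, even locally. Among symmetric Hadamard manifolds, only the flat ones admit convex models for all geodesic convex problems.

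**Mathematics Subject Classification.** 90C34, 90C48, 53C35.

**Keywords.** Semi-infinite programming, geodesic quasiconvexity, solution sets, symmetric spaces, Hadamard manifolds.

## 1. Introduction

Mangasarian [14] described the solution set of a convex program in terms of a single known solution. Zhao and Yang [22] obtained such descriptions for nonsmooth pseudoconvex programs, and Tung *et al.* [20] for smooth geodesic convex semi-infinite programs. Upadhyay and Sain [21] treated (NSIP) with geodesic pseudoconvex data on Hadamard manifolds.

This line of work rests on the premise, stressed in [21, Remark 2.1], that curvature places these problems outside the Euclidean theory. The premise needs proof. The examples of [21] live on a flat orthant and on the Poincaré half-plane. On both, a change of coordinates straightens all geodesics and makes geodesic quasiconvex functions quasiconvex in the ordinary sense.

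Martínez-Rubio [15] and Criscitiello *et al.* [7] have used such coordinates to transfer algorithms to spaces of constant curvature. By Beltrami's theorem (see [16]) the coordinates exist on no other space, and Criscitiello *et al.* identify this as the obstacle to extending their method. Kristály *et al.* [13] showed that several other properties borrowed from linear spaces force flatness. Hamilton and Moitra [10] proved that negative curvature obstructs acceleration in an oracle model.

These results do not address reformulations with *additional variables*, which are a standard tool of convex optimization (see [8]). Motivated by [21], we allow any finite number of variables and ask only that solvability be preserved for all right-hand sides. We determine when this is possible on symmetric Hadamard manifolds. This class contains the hyperbolic spaces, the positive definite matrices with the affine-invariant metric, and their products.

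The paper makes three contributions. Throughout, models have lower semicontinuous quasiconvex data on σ-compact convex domains.

Firstly, Beltrami's obstruction can be bypassed. On every rank one space, and more generally on every Damek–Ricci space, all problems with lower semicontinuous geodesic quasiconvex data have models in $n(n+3)/2$ variables (Theorem 3.3).

Secondly, and this is the main result, no such reduction exists on a nonflat symmetric Hadamard manifold of rank at least two. There the system of all ball constraints has no model over any open set (Theorem 4.3).

Thirdly, the models in rank one cannot be made convex. On every nonflat symmetric Hadamard manifold, a convex model of $m$ ball constraints can require at least a constant multiple of $m^{2/3}$ variables (Theorem 3.7).

Thus the answer to "does every geodesic convex problem have a model?" is as follows.

| Symmetric Hadamard manifold | Convex model | Quasiconvex model |
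|---|---|---|
| flat | yes | yes |
| nonflat, rank one | no | yes |
| nonflat, rank at least two | no | no |

To the best of our knowledge, this classification is new. The obstruction is arithmetic. We show that a model would make arc length along hyperbolic geodesics algebraic over a bounded number of parameters for each point and each geodesic. A configuration with many incidences has too many algebraically independent arc lengths for this to be possible.

Section 2 collects the tools. Section 3 constructs the models and treats convex models. Section 4 proves the classification, and Section 5 lists the questions left open.

## 2. Notations and mathematical preliminaries

Let $H$ be an $n$-dimensional Hadamard manifold with distance $d$. The symbol $\operatorname{co}$ denotes the Euclidean convex hull, and "lsc" stands for lower semicontinuous. A function on $H$ is *geodesic quasiconvex* if its sublevel sets are geodesic convex. Locally Lipschitz geodesic pseudoconvex functions have this property (see [6] and [21, Lemma 2.16]).

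We use the following facts from [5]. The functions $d(\cdot,y)$ are geodesic convex, and their squares are strictly geodesic convex. The nearest point projection $\pi_C$ onto a nonempty closed geodesic convex set $C$ is nonexpansive. Each unit speed ray $\theta$ defines a geodesic convex *Busemann function* $\lim_{T\to\infty}(d(\cdot,\theta(T))-T)$. Up to an additive constant, this is the Busemann function of a ray from a fixed base point. We call the Busemann functions of the rays from that point the *Busemann family*.

The manifold $H$ is *symmetric* if the geodesic reflection in each point is an isometry. A *flat* is a complete totally geodesic Euclidean submanifold. The *rank* of a symmetric $H$ is the largest dimension of a flat.

We write $\mathbb D$ for the hyperbolic plane of curvature $-1$ in the Klein model, so that its geodesics are the chords of the unit disc. An oriented line $\gamma$ meeting $\mathbb D$ is parametrized by hyperbolic arc length, with $\gamma(0)$ the point nearest to the origin. Let $s_\gamma(p)$ be the parameter of $p\in\gamma\cap\mathbb D$. If $\rho=|\gamma(0)|$ and $t$ is the signed Euclidean distance from $\gamma(0)$ to $p$, then
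$$s_\gamma(p)=\operatorname{artanh}\frac{t}{\sqrt{1-\rho^2}},\qquad |p|^2=\rho^2+t^2.\tag{1}$$

**Lemma 2.1.** *Let $H$ be symmetric and nonflat. After the metric is multiplied by a constant, every point lies in a totally geodesic copy of $\mathbb D$. If the rank is at least two, every point lies in a totally geodesic copy of $\mathbb D\times\mathbb R$.*

*Proof.* We use the standard structure theory [11]. Write $H=\mathbb R^k\times H'$, where $H'$ is of noncompact type and has rank $r\ge1$. Let $\vartheta$ be a Cartan involution, $\mathfrak a$ a Cartan subspace, $\alpha$ a restricted root and $X\neq0$ a root vector for $\alpha$. The elements $X,\vartheta X,[X,\vartheta X]$ span a copy of $\mathfrak{sl}_2(\mathbb R)$ that commutes with $\ker\alpha$. Hence $\mathfrak a\oplus\mathbb R(X-\vartheta X)$ is a Lie triple system, tangent to the product of a hyperbolic plane and $\mathbb R^{r-1}$. Both claims follow, since $H$ is homogeneous and has rank $k+r$. □

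A set is *comeager* if its complement is a countable union of nowhere dense sets. Preimages of comeager sets under continuous open maps are comeager. The next lemma is taken from Kechris [12, Theorems 8.38, 8.41 and 18.18].

**Lemma 2.2.** *Let $X,Y$ be Polish spaces.*

(i) *A Borel map $X\to Y$ has a continuous restriction to some comeager set.*

(ii) *If a subset of $X\times Y$ is meager, then its section over $x$ is meager for a comeager set of $x\in X$.*

(iii) *A Borel subset of $X\times Y$ with nonempty σ-compact sections over all $x\in X$ contains the graph of a Borel map $X\to Y$.*

Let $(Z_t)$ be a family of subspaces of a Euclidean space, indexed by a metric space. It is *lsc* if, whenever $t_j\to t$, each vector of $Z_t$ is a limit of vectors of $Z_{t_j}$. It is *continuous* if the orthogonal projectors depend continuously on $t$.

**Lemma 2.3.** *An lsc family of subspaces is continuous, with locally constant dimension, on an open dense set of indices.*

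*Proof.* In any nonempty open set, consider the indices at which the dimension is largest. Approximating a basis shows that they form an open set and that the family is continuous there. □

The following theorem is due to Ostrowski [17].

**Lemma 2.4.** *Let $K\supseteq\mathbb C$ be a field of meromorphic germs in one variable, closed under differentiation. Suppose that the germs $f_1,\dots,f_k$ have derivatives in $K$ and are algebraically dependent over $K$. Then some nontrivial $\mathbb C$-linear combination of them belongs to $K$.*

For $\sigma\ge0$, a function on an open subset of $\mathbb R^2$ has *regularity $\sigma$* if it is continuous and lies locally in the $L^2$-Sobolev space of order $\sigma$. Regularity $k+2$ implies class $C^k$. A smooth function of finitely many functions of regularity $\sigma$ again has regularity $\sigma$ (Moser's composition theorem; see [2, Section 2.8]). We also need the classical smoothing property of the Radon transform.

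**Lemma 2.5.** *If $f:\mathbb R^2\to\mathbb R$ has compact support and regularity $\sigma$, then $\mathcal Rf(a,c):=\int f(s,as+c)\,ds$ has regularity $\sigma+\frac12$.*

*Proof.* Continuity is clear. Let $\tilde f(s,\eta)$ be the Fourier transform of $f$ in the second variable. In the sense of distributions,
$$\mathcal Rf(a,c)=\frac1{2\pi}\iint\tilde f(s,\eta)e^{i(\eta sa+\eta c)}\,ds\,d\eta .$$
The part with $|\eta|\le1$ is smooth. Substituting $\alpha=\eta s$ shows that the Fourier transform of the other part is a constant multiple of $|\eta|^{-1}\tilde f(\alpha/\eta,\eta)$, supported where $|\eta|\geq1$ and $|\alpha|\le C|\eta|$. Its squared Sobolev norm of order $\sigma+\frac12$ is therefore at most $C'\iint|\eta|^{2\sigma}|\tilde f(s,\eta)|^2\,ds\,d\eta<\infty$. □

The last lemma is also classical.

**Lemma 2.6.** *Let $f(y_1,y_2)$ be a real function on an open rectangle $J_1\times J_2$ that is rational of degree at most $k$ in each variable separately. Then $f_1f=f_2$ for some polynomials $f_1\ne0$ and $f_2$.*

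*Proof.* For $t\in J_1$, consider the vector $(t^if(t,\cdot),\,t^i)_{0\le i\le k}\in\mathbb R(y_2)^{2k+2}$. For each fixed $y_2$, the values of all these vectors lie in one hyperplane. So every determinant formed from $2k+2$ of the vectors vanishes, and they satisfy a common nontrivial linear relation over $\mathbb R(y_2)$. Clearing denominators gives $f_1f=f_2$ with $(f_1,f_2)\neq(0,0)$. This forces $f_1\ne0$. □

## 3. Euclidean models for (NSIP)

Let $A$ be an arbitrary index set. For right-hand sides $r=(r_l)_{l\in A}$, consider
$$(\mathrm{NSIP})\qquad\min\ \phi(p)\quad\text{subject to}\quad\psi_l(p)\le r_l,\quad l\in A,$$
where $\phi,\psi_l:H\to\mathbb R$ are lsc and geodesic quasiconvex. Let $S(r)$ be the solution set. We put $\psi_0:=\phi$ and $A_0:=A\sqcup\{0\}$.

**Definition 3.1.** Let $U\subseteq H$ be open and nonempty. A *Euclidean model* of a family $(\psi_l)$ *over $U$, in $N$ variables*, consists of a σ-compact convex set $D\subseteq\mathbb R^N$ and lsc quasiconvex functions $\Psi_l:D\to\mathbb R$ such that:

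(M1) for every $p\in U$ there is $z\in D$ with $\Psi_l(z)\le\psi_l(p)$ for all $l$;

(M2) for every $z\in D$ there is $p\in H$ with $\psi_l(p)\le\Psi_l(z)$ for all $l$.

The model is *global* if $U=H$, and *convex* if every $\Psi_l$ is convex. A model of (NSIP) is a model of $(\psi_l)_{l\in A_0}$.

**Remark 3.2.** (i) For $U=H$, the two conditions say exactly that the systems $\psi_l\le r_l$ and $\Psi_l\le r_l$, $l\in A_0$, are solvable for the same right-hand sides. These must be allowed to vary, since a single optimal value can always be reproduced by a trivial program.

(ii) Open sets and closed sets are σ-compact. Changes of coordinates and liftings by auxiliary variables are special cases of the definition. No regularity is imposed on the correspondence between $p$ and $z$.

(iii) A model of a family is also a model of each subfamily.

We recall the Damek–Ricci spaces from [1, 3]. Let $\mathfrak v\oplus\mathfrak z$ be a Lie algebra of Heisenberg type, where $\mathfrak z=0$ is allowed. The associated space is the group $\mathfrak v\times\mathfrak z\times(0,\infty)$ with product
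$$(\xi,\zeta,t)(\xi',\zeta',t')=\big(\xi+\sqrt t\,\xi',\ \zeta+t\zeta'+\tfrac12\sqrt t\,[\xi,\xi'],\ tt'\big)$$
and its standard left-invariant metric. These spaces are Hadamard manifolds. Up to scaling, they include all nonflat symmetric Hadamard manifolds of rank one. For $p=(\xi,\zeta,t)$ and $p'=(\xi',\zeta',t')$, formula (2.18) of [1], applied to $p^{-1}p'$, gives
$$\cosh^2\frac{d(p,p')}2=\frac{\big(t+t'+\frac14|\xi'-\xi|^2\big)^2+\big|\zeta'-\zeta-\frac12[\xi,\xi']\big|^2}{4tt'}.\tag{2}$$

The following theorem provides one lifting that serves all problems on such a space.

**Theorem 3.3.** *Let $H$ be a Damek–Ricci space and $N=n(n+3)/2$. There are a smooth map $\nu:H\to\mathbb R^N$ and a map $\beta$ from $D:=\operatorname{co}\nu(H)$ to $H$, with $\beta\circ\nu=\mathrm{id}$, such that every* (NSIP) *has a global model on $D$ satisfying*
$$\Psi_l\circ\nu=\psi_l,\qquad\psi_l\circ\beta\le\Psi_l,\qquad l\in A_0.\tag{3}$$
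*If $\widehat S(r)$ is the set of minimizers of $\Psi_0$ on $\{z\in D\mid\Psi_l(z)\le r_l,\ l\in A\}$, then for every $r$,*
$$S(r)=\beta(\widehat S(r))=\nu^{-1}(\widehat S(r)).$$

*Proof.* Let $\nu(\xi,\zeta,t)$ list the monomials of degrees one and two in the $n$ coordinates of $(\xi,\zeta,t+\frac14|\xi|^2)$. The set $D$ is an increasing union of convex hulls of compact sets, so it is σ-compact. By (2), for each $p$ there is an affine function $\mathcal L_p$ on $\mathbb R^N$ with
$$\mathcal L_p(\nu(p'))=t'\cosh^2\big(d(p,p')/2\big)\qquad\text{for all }p'=(\xi',\zeta',t').$$
If $z=\sum_i\mu_i\nu(p_i)$ is a convex combination, then
$$\mathcal L_p(z)=\sum_i\mu_it_i\cosh^2\big(d(p,p_i)/2\big).$$
As a function of $p$, this is coercive and strictly geodesic convex, because $\cosh^2(d/2)$ is a strictly increasing convex function of $d^2$. Let $\beta(z)$ be its unique minimizer. Clearly $\beta\circ\nu=\mathrm{id}$.

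For a closed geodesic convex set $C$, let $\widehat C$ be the closure of $\operatorname{co}\nu(C)$ in $D$. We claim that
$$\beta(\widehat C)\subseteq C.\tag{4}$$
We may assume $C\neq\emptyset$. For every $p\in H$, the affine inequality $\mathcal L_{\pi_C(p)}(z)\le\mathcal L_p(z)$ holds on $\nu(C)$, since $\pi_C$ is nonexpansive and fixes $C$. It therefore holds on $\widehat C$. Taking $p=\beta(z)$ and using uniqueness gives $\pi_C(\beta(z))=\beta(z)$, which proves (4).

Let $C_{l,\alpha}:=\{\psi_l\le\alpha\}$ and define
$$\Psi_l(z):=\inf\{\alpha\mid z\in\widehat C_{l,\alpha}\}.$$
For $z=\sum_i\mu_i\nu(p_i)$, (4) gives $\psi_l(\beta(z))\le\Psi_l(z)\le\max_i\psi_l(p_i)$. Hence $\Psi_l$ is finite and (3) holds. The sets $\{\Psi_l\le\alpha\}=\bigcap_{\alpha'>\alpha}\widehat C_{l,\alpha'}$ are convex and closed in $D$, so we have a global model.

By (3), both $\nu$ and $\beta$ preserve feasibility and do not increase the objective. The optimal values therefore agree, and $\nu(S(r))\subseteq\widehat S(r)$ and $\beta(\widehat S(r))\subseteq S(r)$. The last assertion follows from $\beta\circ\nu=\mathrm{id}$. □

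**Remark 3.4.** (i) The theorem applies to the complex and quaternionic hyperbolic spaces and to the Cayley hyperbolic plane. Their curvature is not constant, so no chart straightens their geodesics.

(ii) The map $\beta$ is an analogue of the extrinsic means used in statistics on projective spaces [4]. The projection argument for (4) is the usual proof that barycenters lie in convex hulls.

The negative results use a configuration with many incidences. It is a dual form of Erdős's grid example.

**Lemma 3.5.** *For an integer $q$, let $L$ consist of the lines through $(0,i)$ and $(1,j)$, where $1\le i,j\le q^3$, oriented by increasing abscissa. Let $P$ consist of the points of these lines whose abscissa is a fraction in $(0,1)$ with denominator at most $q$. For all large $q$, the set $I$ of pairs $(p,\gamma)\in P\times L$ with $p\in\gamma$ satisfies*
$$|I|\ge\tfrac18q^2\,(|P|+|L|).$$

*Proof.* The number $k$ of these fractions is asymptotic to $3q^2/\pi^2$, so $q^2/4\le k\le q^2$ for large $q$. We have $|L|=q^6$ and $|I|=kq^6$. At an abscissa with denominator $b$, the ordinates lie in $\frac1b\mathbb Z\cap[1,q^3]$. Hence $|P|\le kq^4\le q^6$. □

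**Lemma 3.6.** *Let $P,L,I$ be as above. Among the invertible affine maps $g$ with $gP\subset\mathbb D$, there is a comeager set for which the numbers $s_{g\gamma}(gp)$, $(p,\gamma)\in I$, are algebraically independent over $\mathbb Q$.*

*Proof.* The numbers depend continuously on $g$, and there are countably many rational polynomials. So it suffices to show that no nonzero polynomial relation holds on a nonempty open set of maps.

Suppose that one does. For $g$ in that set and $e=(p,\gamma)\in I$, let $\rho_\gamma$ and $t_e$ be the quantities in (1) for the line $g\gamma$ and the point $gp$. After a small translation of $g$, we may assume that:

- the $\rho_\gamma$ are positive and pairwise distinct;
- the $|gp|$ are pairwise distinct;
- every $t_e$ is nonzero.

Indeed, these conditions only require the origin to avoid finitely many lines.

Replace $g$ by $\tau g$ with $\tau$ near $1$, and put $w_\gamma(\tau):=(1-\tau^2\rho_\gamma^2)^{1/2}$. By (1), the arc lengths become $s_e(\tau)=\operatorname{artanh}(\tau t_e/w_\gamma)$, and
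$$s_e'(\tau)=\frac{t_e}{(1-\tau^2|gp|^2)\,w_\gamma}\in K:=\mathbb C(\tau)(w_\gamma:\gamma\in L).$$
The germs $s_e$ at $\tau=1$ are algebraically dependent. By Lemma 2.4, $f:=\sum_ec_es_e\in K$ for some constants $c_e$, not all zero.

Fix $\gamma\in L$. The polynomials $w_{\gamma'}^2$, $\gamma'\in L$, are nonconstant, squarefree and pairwise coprime. Hence some automorphism $\iota$ of $K$ over $\mathbb C(\tau)$ changes the sign of $w_\gamma$ and fixes the other square roots. It commutes with differentiation, so
$$d(f-\iota f)=2\sum_{e=(p,\gamma)}\frac{c_et_e\,d\tau}{(1-\tau^2|gp|^2)\,w_\gamma},$$
where the sum runs over the points $p\in P$ on $\gamma$.

An exact differential on the Riemann surface of $K$ has no residues. Over $\tau=1/|gp|$ the function $w_\gamma$ is nonzero, since $\rho_\gamma<|gp|$. Only the term $e=(p,\gamma)$ can have a pole there, and its residue is a nonzero multiple of $c_e$. Thus every $c_e$ vanishes, a contradiction. □

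We can now show that the models in Theorem 3.3 cannot be made convex. Counting transcendence degrees to bound the size of a lifting is an idea used for polygons by Fiorini *et al.* [9].

**Theorem 3.7.** *Let $H$ be symmetric and nonflat, and let $U\subseteq H$ be open and nonempty. For every large $q$ there are $m=2q^3$ points of $U$ such that any convex model over $U$ of their distance functions has $N\ge q^2/8-1$ variables. In particular, the family $(d(\cdot,y))_{y\in U}$ has no convex model over $U$.*

*Proof.* Scaling the metric does not affect the statement. By Lemma 2.1, we may assume that $U$ meets a totally geodesic copy of $\mathbb D$. Choose $g$ as in Lemma 3.6 with $g([0,1]\times[1,q^3])\subset U\cap\mathbb D$. Put $x_i:=g(0,i)$ and $y_j:=g(1,j)$.

Let $\Psi_i,\widetilde\Psi_j$ form a convex model of the functions $d(\cdot,x_i),d(\cdot,y_j)$. For $p\in P$, let $z_p$ correspond to $gp$ under (M1). Let $\gamma\in L$ be the line with indices $i,j$. By (M2) and the triangle inequality,
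$$\Psi_i+\widetilde\Psi_j\ge d(x_i,y_j)\quad\text{on }D.$$
If $p\in P\cap\gamma$, then (M1) forces equality at $z_p$, and $\Psi_i(z_p)=d(gp,x_i)$.

These points $z_p$ thus lie in the convex set of minimizers of $\Psi_i+\widetilde\Psi_j$. On that set $\Psi_i$ is both convex and concave, so it agrees with an affine function. Since $s_{g\gamma}(gp)=d(gp,x_i)+s_{g\gamma}(x_i)$, there is an affine function $f_\gamma$ on $\mathbb R^N$ with
$$s_{g\gamma}(gp)=f_\gamma(z_p)\qquad\text{for all }p\in P\cap\gamma.$$
Hence $|I|$ algebraically independent numbers lie in a field generated over $\mathbb Q$ by at most $(N+1)(|P|+|L|)$ numbers. Lemma 3.5 gives $N+1\ge q^2/8$. The last claim follows from Remark 3.2(iii). □

## 4. Characterization of the symmetric manifolds that admit Euclidean models

Quasiconvex functions need not be affine on any solution set, so the preceding proof does not apply to them. Its place is taken by the following proposition, which extracts a polynomial identity from separation alone.

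We write $x=(s,h)$ for points of $\mathbb R^2$. In the proposition all lines are nonvertical, and $\ell=(a,c)$ denotes the line $h=as+c$.

**Proposition 4.1.** *Let $O\subseteq\mathbb R^2$ be open and nonempty, let $G$ be comeager in $O$, and let $\nu:G\to\mathbb R^N$ be continuous. Put $u:=(1,\nu)$. Suppose that, for all $(a,c)$,*
$$\operatorname{co}\nu\big(G\cap\{h>as+c\}\big)\cap\operatorname{co}\nu\big(G\cap\{h<as+c\}\big)=\emptyset.\tag{5}$$
*Then there are an open set $O'\subseteq O$, a point $x_0\in G\cap O'$ and a polynomial map $v:\mathbb R^2\to\mathbb R^{N+1}$ such that*
$$\langle v(a,h-as),u(s,h)\rangle=0\qquad\text{for all }(s,h)\in G\cap O',\ a\in\mathbb R,\tag{6}$$
*while the polynomial $(a,c)\mapsto\langle v(a,c),u(x_0)\rangle$ is nonzero.*

*Proof.* Replace $O$ by a disc in $O$ for which $Z:=\operatorname{span}u(G\cap O)$ has the least dimension. Then $u(G\cap O')$ spans $Z$ for every nonempty open $O'\subseteq O$. Put $\delta:=\dim Z$. Orthogonal complements and kernels are taken in $Z$.

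An *admissible pair* consists of two continuous families of subspaces of $Z$, each of constant dimension. The first is $(E_x)$, on an open set $X\subseteq O$. The second is $(W_\ell)$, on an open set $\Lambda$ of lines. We require that:

- some line of $\Lambda$ meets $X$;
- $u(x)\in E_x$ for $x\in G\cap X$, and $W_\ell\ne0$ for $\ell\in\Lambda$;
- $E_x\perp W_\ell$ whenever $x\in\ell$.

*Step 1: an admissible pair exists.* Call a line $\ell$ *good* if it meets $O$ and $G\cap\ell$ is dense in $O\cap\ell$. For any $x\in O$, apply Lemma 2.2(ii) in the coordinates $(a,t)\mapsto x+(t,at)$, $t\neq0$. It shows that the good lines through $x$ have a dense set of slopes.

For good $\ell$, put $W^0_\ell:=u(G\cap\ell)^\perp$. The two hulls in (5) are nonempty and disjoint, so they can be properly separated. This gives $0\ne w\in Z$ with $\langle w,u\rangle\ge0$ above $\ell$ and $\langle w,u\rangle\le0$ below it. By continuity, $w\in W^0_\ell$. Hence $W^0_\ell\neq0$.

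The span of $u(G\cap\ell)$ is lsc on the set of good lines. By Lemma 2.3, there is a nonempty open set $\Lambda_0$ of lines meeting $O$ such that $W^0$ is continuous on the good lines of $\Lambda_0$.

The points $x\in O$ that lie on a line of $\Lambda_0$ form an open set. For such $x$, let $T_x$ be the sum of the spaces $W^0_\ell$ over all good $\ell\in\Lambda_0$ through $x$. If $x_j\to x$, every such $\ell$ is a limit of good lines through $x_j$, so $T$ is lsc. Hence $E_x:=T_x^\perp$ is continuous, of constant dimension, on a nonempty open set $X$. Moreover, $u(x)\in E_x$ for $x\in G\cap X$.

Finally, $\sum_{x\in\ell\cap X}E_x$ is lsc on the lines of $\Lambda_0$ that meet $X$. Its orthogonal complement $W_\ell$ is continuous, of constant dimension, on a nonempty open set $\Lambda$ of such lines. This set contains a good line, for which $W_\ell\supseteq W^0_\ell\ne0$. The pair is therefore admissible.

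*Step 2: the pair can be made differentiable.* Suppose that the projector $Q(x)$ onto $E_x$ has regularity $\sigma$. Choose a smooth $\chi\ge0$, compactly supported in $X$ and positive at some point of a line of $\Lambda$. Put
$$X':=\{\chi>0\},\qquad B:=\mathcal R(\chi Q).$$
By Lemma 2.5, $B$ has regularity $\sigma+\frac12$. Since $Q$ is continuous and positive semidefinite,
$$\ker B(\ell)=\bigcap_{x\in\ell\cap X'}E_x^\perp\supseteq W_\ell,\qquad\ell\in\Lambda .$$

Among the lines of $\Lambda$ that meet $X'$, those where $B$ has the largest rank form a nonempty open set $\Lambda'$. On $\Lambda'$ the projector onto $\ker B$ is locally a smooth function of $B$, given by the Riesz integral over a small circle about $0$. So it has regularity $\sigma+\frac12$. The family $E$ on $X'$ and the family $\ker B$ on $\Lambda'$ form an admissible pair.

The incidence relation $c=h-as$ has the same form when points and lines are interchanged. The same construction therefore enlarges $E$, on a smaller open set, to a family of regularity $\sigma+1$. Enlargement preserves the conditions $u(x)\in E_x$ and $W_\ell\neq0$. Starting from $\sigma=0$, finitely many repetitions give an admissible pair with $Q\in C^\delta$.

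*Step 3: rationality.* Consider the nonempty open set of triples $(s,a,c)$ with $(a,c)\in\Lambda$ and $(s,as+c)\in X$. On it, put
$$Q_i(s,a,c):=\frac{\partial^i}{\partial s^i}\big[Q(s,as+c)\big],\qquad V_j:=\sum_{i\le j}\operatorname{range}Q_i,\qquad0\le i,j\le\delta .$$
By Lemma 2.3, all the $V_j$ are continuous and of constant dimension on some open box $J\times\Lambda_1$. Since $1\le\dim V_0\le\dots\le\dim V_\delta\le\delta$, we have $V_j=V_{j+1}$ for some $j<\delta$.

Locally, $V_j$ has a $C^1$ frame made of columns of $Q_0,\dots,Q_j$, and the $s$-derivatives of these columns lie in $V_j$. Hence $V_j=V(a,c)$ does not depend on $s\in J$. This space contains $E_{(s,as+c)}$ for all $s\in J$. It is orthogonal to $W_{(a,c)}$, as one sees by differentiating $Q(s,as+c)w=0$ for $w\in W_{(a,c)}$. Thus the projector $\Pi(a,c)$ onto $V(a,c)^\perp$ is continuous and nonzero.

Fix distinct $s_1,s_2\in J$, and use $y_1=c+as_1$ and $y_2=c+as_2$ as linear coordinates. Let $\Lambda_2\subseteq\Lambda_1$ be an open rectangle in these coordinates. For fixed $y_1$,
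$$Q_i(s_1,a,y_1-as_1)=\big((\partial_s+a\partial_h)^iQ\big)(s_1,y_1)$$
is a polynomial of degree at most $i$ in $a$, and hence in $y_2$.

Select columns of $Q_0,\dots,Q_j$ that form a basis of $V$ at one value of $y_2$, and call the resulting matrix $M$. Then $\Pi=\mathrm{id}_Z-M(M^TM)^{-1}M^T$ except at finitely many values of $y_2$, which are covered by continuity. So $\Pi$ is rational in $y_2$, of degree bounded in terms of $\delta$. Using $s_2$ gives the same conclusion for $y_1$.

By Lemma 2.6, there is a nonzero scalar polynomial $f$ such that $f\Pi$ is polynomial on $\Lambda_2$. Let $v$ be a nonzero column of $f\Pi$, extended polynomially to $\mathbb R^2$. It takes values in $Z$. Put
$$O':=\{(s,as+c)\mid s\in J,\ (a,c)\in\Lambda_2\}.$$
For $(s,h)\in G\cap O'$, the polynomial in $a$ in (6) vanishes on an interval, and hence identically. Since $u(G\cap O')$ spans $Z$ and $v\neq0$, a suitable $x_0$ exists. □

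Step 3 adapts an idea of Timorin [19] (see also [18]). He showed that a sufficiently smooth map into projective 3-space that sends lines into planes is rational on an open set, apart from degenerate cases. Steps 1 and 2 remove the need for smoothness, which a model does not supply.

The following theorem is the central result of the paper.

**Theorem 4.2.** *Let $O\subseteq\mathbb D\times\mathbb R$ be open and nonempty, and let $\nu:O\to\mathbb R^N$ be a Borel map. Then there are finite sets $F^+,F^-\subset O$, lying in one flat $\gamma\times\mathbb R$ and strictly on opposite sides of a line of that flat, such that*
$$\operatorname{co}\nu(F^+)\cap\operatorname{co}\nu(F^-)\ne\emptyset .$$

*Proof.* Suppose not. By Lemma 2.2(i), the restriction of $u:=(1,\nu)$ to some comeager set $G\subseteq O$ is continuous.

Let $\Gamma$ be the manifold of oriented lines meeting $\mathbb D$. For $\gamma\in\Gamma$, the map $\Phi_\gamma(s,h):=(\gamma(s),h)$ is an isometry from $\mathbb R^2$ onto a flat. Put $O_\gamma:=\Phi_\gamma^{-1}(O)$ and $G_\gamma:=\Phi_\gamma^{-1}(G)$. The map $(\gamma,s,h)\mapsto\Phi_\gamma(s,h)$ is continuous and open. By Lemma 2.2(ii), the set
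$$\Gamma_0:=\{\gamma\mid G_\gamma\text{ is comeager in }O_\gamma\}$$
is comeager in $\Gamma$. By our assumption, Proposition 4.1 applies to $\nu\circ\Phi_\gamma$ whenever $\gamma\in\Gamma_0$ and $O_\gamma\neq\emptyset$.

*Step 1: uniformity in $\gamma$.* Let $R$ be a bounded open rectangle with rational vertices, and let $k\in\mathbb N$. For $\gamma\in\Gamma_0$ with $\overline R\subset O_\gamma$, let $\mathcal V_\gamma(R,k)$ be the space of polynomial maps $v:\mathbb R^2\to\mathbb R^{N+1}$ of degree at most $k$ such that
$$\langle v(a,h-as),u(\Phi_\gamma(s,h))\rangle=0\qquad\text{for all }(s,h)\in G_\gamma\cap R,\ a\in\mathbb R.\tag{7}$$

The span of the linear functionals of $v$ in (7) is lsc in $\gamma$. Indeed, if $\gamma_j\to\gamma$ in $\Gamma_0$, each point of $G_\gamma\cap R$ is a limit of points of $G_{\gamma_j}\cap R$, and $u|_G$ is continuous. By Lemma 2.3, the family $\mathcal V_\gamma(R,k)$ is continuous outside a nowhere dense set of lines. There are countably many pairs $(R,k)$, so we can choose $\gamma_0\in\Gamma_0$, with $O_{\gamma_0}\ne\emptyset$, outside all these sets.

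Apply Proposition 4.1 to $\gamma_0$, obtaining $O'$, $x_0$ and $v$. Choose $k\ge\deg v$ and a rectangle $R\ni x_0$ with $\overline R\subset O'$. Then $v\in\mathcal V_{\gamma_0}(R,k)$. Projecting $v$ orthogonally gives $v_\gamma\in\mathcal V_\gamma(R,k)$ with $v_\gamma\to v$ as $\gamma\to\gamma_0$ in $\Gamma_0$.

Write $(p_0,h_0):=\Phi_{\gamma_0}(x_0)$. By continuity, there are open neighborhoods $\mathcal N$ of $\gamma_0$ and $\mathcal U\subseteq O$ of $(p_0,h_0)$ with the following property. Whenever
$$\gamma\in\mathcal N\cap\Gamma_0,\qquad(p,h)\in\mathcal U\cap G,\qquad p\in\gamma,\tag{8}$$
we have $\overline R\subset O_\gamma$ and $(s_\gamma(p),h)\in R$, and the polynomial $f(a,c):=\langle v_\gamma(a,c),u(p,h)\rangle$ is nonzero.

*Step 2: arc length is algebraic.* Assume (8) and put $s:=s_\gamma(p)$. By (7), $f$ is divisible by $as+c-h$. Its homogeneous part $f_*$ of highest degree is therefore divisible by $as+c$. Hence $-s$ is a root of the nonzero polynomial $f_*(1,\cdot)$.

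It follows that $s_\gamma(p)$ is algebraic over the field generated by the coordinates of $\nu(p,h)$ and the coefficients of $v_\gamma$. Each of these two lists has at most $C:=(N+1)\binom{k+2}2$ entries.

*Step 3: counting.* Take $P,L,I$ from Lemma 3.5 with $q^2/8>C$. Consider the pairs $(g,h)$, with $g$ an invertible affine map and $h\in\mathbb R$, such that $gP\times\{h\}\subset\mathcal U$ and $gL\subset\mathcal N$. They form an open set. To see that it is nonempty, let $e$ be the direction of $\gamma_0$, and take $h=h_0$ and
$$g(x,y)=p_0+\varepsilon xe+\varepsilon^2ye^\perp$$
with $\varepsilon>0$ small.

The maps sending $(g,h)$ to $g$, to $g\gamma$ and to $(gp,h)$ are continuous and open. By Baire's theorem and Lemma 3.6, we can choose a pair in this open set such that:

- $g\gamma\in\Gamma_0$ for all $\gamma\in L$;
- $(gp,h)\in G$ for all $p\in P$;
- the $|I|$ numbers $s_{g\gamma}(gp)$ are algebraically independent over $\mathbb Q$.

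Every incidence then satisfies (8). By Step 2, all these numbers are algebraic over a field generated over $\mathbb Q$ by at most $C(|P|+|L|)$ elements. But $C(|P|+|L|)<|I|$, which is a contradiction. □

We are now in a position to prove the classification.

**Theorem 4.3.** *Let $H$ be a symmetric Hadamard manifold of dimension $n$. With models understood as in Definition 3.1, the following statements are equivalent:*

(i) *$H$ is flat or has rank one.*

(ii) *Every* (NSIP) *with lsc geodesic quasiconvex data has a global Euclidean model in at most $n(n+3)/2$ variables.*

(iii) *The family $(d(\cdot,y))_{y\in H}$ has a Euclidean model over some nonempty open set.*

(iv) *The Busemann family has a Euclidean model over some nonempty open set.*

*Proof.* The implication (i)⇒(ii) is trivial if $H$ is flat, and follows from Theorem 3.3 otherwise. Clearly (ii) implies (iii) and (iv).

Suppose that (i) fails, and that one of the two families, denoted by $(\psi_l)$, has a model over $U$. By Lemma 2.1, we may assume that $U$ meets a totally geodesic copy of $\mathbb D\times\mathbb R$.

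The $\psi_l$ are continuous and the $\Psi_l$ are lsc. Hence the set
$$\{(p,z)\in U\times D\mid\Psi_l(z)\le\psi_l(p)\text{ for all }l\}$$
is closed in $U\times D$, and so it is σ-compact. By (M1) and Lemma 2.2(iii), there is a Borel map $\nu:U\to D$ with $\Psi_l\circ\nu\le\psi_l$ for all $l$. Theorem 4.2, applied to its restriction to $U\cap(\mathbb D\times\mathbb R)$, gives finite sets $F^\pm\subset U$ and a point
$$z\in\operatorname{co}\nu(F^+)\cap\operatorname{co}\nu(F^-)\subseteq D .$$

Identify the flat containing $F^\pm$ with $\mathbb R^2$ in such a way that $\pm\langle x,e\rangle\ge2\varepsilon$ on $F^\pm$, for a unit vector $e$ and some $\varepsilon>0$. For large $T$, the sets $F^\pm$ lie in the closed balls of $H$ with centers $\pm Te$ and radius $T-\varepsilon$. These balls are disjoint, since their centers are $2T$ apart. Likewise, the Busemann functions $b^\pm$ of the rays $T\mapsto\pm Te$ satisfy $b^\pm\le-2\varepsilon$ on $F^\pm$, while $b^++b^-\ge0$ on $H$.

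For either family, we thus have indices $l_\pm$ and numbers $r_\pm$ such that the sets $\{\psi_{l_\pm}\le r_\pm\}$ are disjoint and contain $F^\pm$, respectively. Quasiconvexity gives $\Psi_{l_+}(z)\le r_+$ and $\Psi_{l_-}(z)\le r_-$. By (M2), the two sets have a common point, a contradiction. □

**Remark 4.4.** (i) The proof uses only the continuity and the sublevel sets of the data. It therefore also applies to the smooth, strongly geodesic convex functions $d(\cdot,y)^2$.

(ii) The negative conclusion holds on any Hadamard manifold that contains a totally geodesic copy of $\mathbb D\times\mathbb R$, over every open set meeting that copy.

(iii) Theorem 4.3 justifies the premise of [21] on nonflat symmetric Hadamard manifolds of higher rank. No lifting in the sense of Definition 3.1 reduces all problems on these manifolds to Euclidean problems with pseudoconvex data as in [22].

The same dichotomy governs means.

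**Corollary 4.5.** *A symmetric Hadamard manifold $H$ is flat or has rank one if and only if there are a Borel map $\nu:H\to\mathbb R^N$, for some $N$, and a map $\beta:\operatorname{co}\nu(H)\to H$ with the following property: for every convex combination, $\beta(\sum_i\mu_i\nu(p_i))$ lies in the closed geodesic convex hull of the points $p_i$.*

*Proof.* Such maps exist trivially in the flat case, and by (4) in rank one. In all other cases, Theorem 4.2 and the preceding proof give a point $z$ for which $\beta(z)$ would lie in two disjoint balls. □

**Example 4.6.** Let $H$ be the manifold of real positive definite $2\times2$ matrices $M$, with the metric $\frac12\operatorname{tr}\big((M^{-1}dM)^2\big)$. The map $M\mapsto(M/\sqrt{\det M},\ \frac12\ln\det M)$ identifies $H$ isometrically with $\mathbb D\times\mathbb R$. The Busemann family at the identity consists of the functions
$$\psi_{e,\theta}(M)=\cos\theta\,\ln\frac{e^TMe}{\sqrt{\det M}}+\frac{\sin\theta}2\,\ln\det M,\qquad|e|=1,\quad|\theta|\le\frac\pi2 .$$
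They are real analytic and geodesic convex, and their index set is compact. By Theorem 4.3, a problem with the constraints $\psi_{e,\theta}(M)\le r_{e,\theta}$ has no Euclidean model, although it has only three variables. By contrast, every (NSIP) on the complex hyperbolic plane has a global model in 14 variables.

## 5. Conclusion and future directions

We have determined the symmetric Hadamard manifolds on which geodesic quasiconvex semi-infinite programming reduces to Euclidean quasiconvex programming, in the sense of Definition 3.1. They are the flat ones and those of rank one. On these, each solution set is the image of a Euclidean solution set under a map that does not depend on the problem. On the others, the reduction fails on every open set, already for the system of all ball constraints.

Several questions remain open.

- Theorem 4.3 uses infinitely many constraints. We have not shown that quasiconvex models of *finite* programs in higher rank need an unbounded number of variables, as Theorem 3.7 does for convex models.
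- The bound $n(n+3)/2$ is not claimed to be optimal, and the models of Theorem 3.3 are not claimed to be pseudoconvex or efficiently computable.
- The Damek–Ricci spaces show that symmetry is not necessary for models to exist. A classification of all Hadamard manifolds with this property is a natural next goal.
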